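# Finitely Many Impulses and Switchings along Nondegenerate Extremals of Analytic Commutative Systems with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order conditions for impulsive control are often derived by postulating that the optimal measure has finitely many atoms and no singular continuous part. We deduce this structure from the maximum principle for analytic systems with complete commuting impulsive fields and a polyhedral control constraint, bounded or not. Any additional ordinary control must have one-sided limits, and the Hessian of the Pontryagin function in that control must be invertible. If the generalized Legendre matrix is nondegenerate on the critical faces of the polyhedron, then the extremal consists of finitely many impulses and analytic arcs. The matrix may have any signature, the number of inputs is arbitrary, and the multiplier need not be normal or unique. The proof rests on a monotonicity formula whose sign comes from the convexity of the control set.

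**Key Words.** Optimal impulsive control, Frobenius condition, chattering, abnormality, monotonicity formula.

## 1. Introduction

We study the control problem

$$\text{(A)}\qquad \min\ L_0(x_0,x_1),\tag{1}$$

$$\text{s.t.}\quad dx=f(t,x,u)\,dt+G(t,x)\,dw,\qquad t\in[t_0,t_1],\tag{2}$$

$$L_1(x_0,x_1)\le0,\qquad L_2(x_0,x_1)=0,\tag{3}$$

$$dw=v(t)\,dt+\omega(t)\,|dw_s|,\qquad v(t)\in U,\quad \omega(t)\in K.\tag{4}$$

Here $x_0,x_1\in R^n$ are the endpoints of the trajectory, and $u\in L_\infty^r$ is an ordinary control, which may be absent. The $k$-dimensional measure $dw$ has singular part $dw_s$, and $w(t)=dw([t_0,t])$. The set $K$ is the recession cone of $U$. A function $w$ satisfying (4) is called *$U$-admissible*.

The standing assumptions are as follows.

(H1) The functions $f,G,L_0,L_1,L_2$ are real analytic.

(H2) For each $t$, the columns $G^i(t,\cdot)$ are complete vector fields and satisfy the Frobenius condition $G^i_xG^j=G^j_xG^i$.

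(H3) The set $U\subset R^k$ is a nonempty convex polyhedron containing no line.

When $U=K$, this is the problem of Arutyunov, Dykhta, and Lobo Pereira (Ref. 1) with a polyhedral cone. When $U$ is bounded, it is a conventional problem, affine in $v$.

Trajectories are understood in the usual sense for commuting fields (Refs. 1–3). Let $\Xi(t,y,w)$ solve $\Xi_w=G(t,\Xi)$, $\Xi(t,y,0)=y$. Then $x(t)=\Xi(t,y(t),w(t))$, where

$$\dot y=g(t,y,w,u):=\Xi_y^{-1}\big(f(t,\Xi,u)-\Xi_t\big),\qquad y(t_0)=x_0.\tag{5}$$

**Definition 1.1.** An admissible process $(x_0^*,u^*,w^*)$ is a *local minimizer* if, for some $\varepsilon>0$, it is optimal among the admissible processes with

$$|x_0-x_0^*|+|w(t_1)-w^*(t_1)|+\|w-w^*\|_{L_1}+\|u-u^*\|_{L_1}<\varepsilon.$$

This notion allows impulses to move in time, so it is stronger than the one in Ref. 1.

**Definition 1.2.** A process has *finite structure* if $[t_0,t_1]$ splits into finitely many intervals, inside each of which $(x,u,w)$ agrees with a function analytic near the closed interval. For $u$, agreement is required a.e.

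The second-order conditions of Ref. 1 dispense with normality. They retain, however, hypothesis (H5) of that paper, which requires the unknown optimal measure to have finitely many atoms and no singular continuous part. Theories of bang–singular and piecewise regular extremals start from similar postulates (Refs. 4, 5). Fuller's example shows that analytic data alone do not yield finite structure (Refs. 6, 7). We prove that finite structure follows from the nonvanishing of finitely many determinants, formed from a coefficient of the second variation.

Several earlier results concern this question. The parity theorem for junctions (Ref. 8) and its multi-input version (Ref. 9) take piecewise analyticity as a hypothesis. Sussmann (Ref. 10) and Vakhrameev (Ref. 11) obtain finitely many switchings under bracket conditions that lead to bang–bang controls. For one bounded input, Boarotto and Sigalotti (Ref. 12, Theorem 17) give necessary conditions for the accumulation of switchings without a sign assumption. For generic systems, Refs. 12 and 13 bound the order of such accumulations. Ref. 14 bounds the number of arcs for a class of two-input systems in dimension three. Related questions in mechanics concern analytic unilateral constraints (Ref. 15) and semidispersing billiards (Ref. 16).

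We know of no earlier finiteness theorem of this generality for several inputs and an indefinite Legendre matrix. Allowing such matrices matters for impulsive control, since a constant positive definite Legendre matrix rules out interior impulses altogether; see Remark 2.2.

The proof compares the extremal with an analytic singular arc and shows that the difference vanishes to every order. The main tool is a monotonicity formula modeled on that of Weiss for the obstacle problem (Ref. 17). Its derivative measures how far the *mean* control, which lies in $U$ by convexity, is from optimizing the Pontryagin function. This quantity is nonnegative whatever the signature of the Legendre matrix. A final argument, in the spirit of the energy method for dead cores (Ref. 18), shows that the difference vanishes on an interval.

Section 2 states the result, Section 3 proves it, and Section 4 contains two applications and examples concerning the hypotheses.

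## 2. Finite Structure of Extremals

**2.1. Maximum Principle.** Put

$$H(t,y,w,p,u)=\langle p,g(t,y,w,u)\rangle,\qquad l^\lambda(y_0,y_1,w_1)=\sum_{i=0}^2\big\langle\lambda_i,L_i(y_0,\Xi(t_1,y_1,w_1))\big\rangle,$$

$$S(\sigma)=\inf_{v\in U}\langle\sigma,v\rangle,\qquad F(\sigma)=\{v\in U:\langle\sigma,v\rangle=S(\sigma)\}.$$

The function $S$ is finite exactly on the dual cone $K^*$, and it is Lipschitz there.

**Definition 2.1.** An *extremal* is an admissible process together with a multiplier $\lambda\ne0$ and Lipschitz functions $p$ and $\sigma$ such that $\sigma(t)\in K^*$, $\lambda_0\ge0$, $\lambda_1\ge0$, $\langle\lambda_1,L_1\rangle=0$, and

$$\dot p=-H_y,\qquad \dot\sigma=H_w,\qquad H_u=0\quad\text{a.e.},\tag{6}$$

$$p(t_0)=l^\lambda_{y_0},\qquad p(t_1)=-l^\lambda_{y_1},\qquad \sigma(t_1)=l^\lambda_{w_1},\tag{7}$$

$$\langle\sigma,dw\rangle=S(\sigma)\,dt,\tag{8}$$

$$H,\text{ evaluated along the process, agrees a.e. with a continuous function.}\tag{9}$$

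The value $\lambda_0=0$ is allowed. The next fact is known, and we recall its derivation by a change of time (Ref. 19).

**Proposition 2.1.** Every local minimizer admits $\lambda,p,\sigma$ that make it an extremal.

**Proof.** Fill the jumps of $w$ with segments, and parametrize the resulting curve $(t,w)$ by its length $s$. This gives a process, on a fixed $s$-interval, of the conventional system

$$t'=v^0,\qquad w'=v^1,\qquad y'=v^0g(t,y,w,u),$$

with $(v^0,v^1)$ in the closed convex cone generated by $\{1\}\times U$. Feasible processes of this system with nearby initial states and $L_\infty$-close controls define processes of (A) that are close in the sense of Definition 1.1. The classical local maximum principle therefore applies.

Denote the adjoint variables by $(p_t,-\sigma,p)$. Their derivatives contain the factor $v^0$, so they are Lipschitz functions of $t$, and (6) and (7) hold. The linear form $v^0(p_t+H)-\langle\sigma,v^1\rangle$ is nonpositive on the cone and vanishes at the given control. This yields $\sigma\in K^*$, (8), and $H=S(\sigma)-p_t$ for a.e. $t$, which is (9). If $\lambda=0$, then $p$, $\sigma$, and $p_t$ all vanish, contrary to nontriviality. □

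**2.2. Critical Faces and the Legendre Matrix.** For a face $F$ of $U$, let $V(F)=\operatorname{span}(F-F)$. The set $U$ counts as one of its own faces. A face $F$ is *critical at $\tau+$* if

$$F\subset F(\sigma(\tau)),\qquad H_w(\tau+)\perp V(F).$$

Thus neither the switching function nor its right derivative distinguishes between points of $F$. The *Legendre matrix* is

$$R=H_{wu}H_{uu}^{-1}H_{uw}-H_{ww}.$$

If $u$ is absent and $G$ is autonomous, then $R_{ij}=-\langle\psi,[G^i,[G^j,f]]\rangle$, where $\psi=\Xi_y^{-T}p$.

**Definition 2.2.** An extremal is *nondegenerate at $\tau+$* if:

(a) the limit $u(\tau+)$ exists and $H_{uu}(\tau+)$ is invertible;

(b) the bilinear form $R(\tau+)$ is nondegenerate on $V(F)$ for every face $F$ critical at $\tau+$.

Nondegeneracy at $\tau-$ is defined in the same way. The extremal is *nondegenerate* if it is so at every $\tau+$ with $\tau<t_1$ and every $\tau-$ with $\tau>t_0$.

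Condition (a) is void when $u$ is absent. For $U=R^k_+$, condition (b) asks that the principal minors of $R$ with indices in $\{i:\sigma_i=0,\ H_{w_i}=0\}$ be nonzero. Their signs are arbitrary.

**2.3. Main Result.**

**Theorem 2.1.** Assume (H1)–(H3).

(i) If an extremal is nondegenerate at $\tau+$, then on some interval $(\tau,\tau+\varepsilon)$ the process agrees with a function analytic near $\tau$. The same holds on the left.

(ii) Every nondegenerate extremal has finite structure. In particular, $dw$ has finitely many atoms, no singular continuous part, and a bounded piecewise analytic density.

**Remark 2.1.** For a local minimizer, it suffices that one of the extremals in Proposition 2.1 be nondegenerate. Its multiplier may be abnormal, and the set of multipliers may have any dimension. For such minimizers, hypothesis (H5) of Ref. 1 becomes a conclusion.

**Remark 2.2.** At an interior jump $c$ of $w$, the nonnegative function $\langle\sigma,c\rangle$ vanishes. Hence $\langle H_w(\tau+)-H_w(\tau-),c\rangle\ge0$. If $u$ is absent and $R$ does not depend on $w$, this says that $\langle Rc,c\rangle\le0$.

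**Remark 2.3.** Condition (b) cannot be dropped, since $R=0$ in Fuller's problem. Example 4.3 shows that (9) and analyticity are also needed, and that the number of impulses admits no bound uniform over extremals.

## 3. Proof of Theorem 2.1

The proof has six steps. The letters $C,c$ denote positive constants independent of the time variables, and all estimates concern sufficiently small times.

**Step 1. Reduction to a Local Statement.**

**Proposition 3.1.** Let $X(z,w)$ and the scalar function $h(z,w)$ be analytic near $(z_0,0)$, and let $U$ satisfy (H3). On an interval $[0,T_0]$, let $z$ and $\sigma$ be Lipschitz, with $z(0)=z_0$ and $\sigma(t)\in K^*$. Let $w$ be right continuous and $U$-admissible, with $w(0)=0$. Suppose that $h(z(t),w(t))$ is continuous and

$$\dot z=X(z,w),\qquad \dot\sigma=-h_w(z,w),\qquad \langle\sigma,dw\rangle=S(\sigma)\,dt.\tag{10}$$

Suppose also that $R=h_{ww}(z_0,0)$ is nondegenerate on $V(F)$ for every face $F\subset F(\sigma(0))$ with $h_w(z_0,0)\perp V(F)$. Then, for small $t\ge0$, $w$ agrees with a function analytic near $0$.

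This proposition implies the theorem. Take $z=(t,y,p)$. Near $\tau+$, condition (a) and the equation $H_u=0$ express $u$ as an analytic function of $(z,w)$. Substitute this function, put $h=-H$, and shift $t$ and $w$. The hypotheses of Proposition 3.1 then hold. Once $w$ is analytic, so are $z$, $u$, and $x$.

For the left side, replace $(z,\sigma,w)(t)$ by $(z,\sigma,-w)(-t)$, and replace $X,h$ by $-X(z,-w),\,h(z,-w)$. This preserves $U$ and (10). Part (ii) follows from part (i) by compactness of $[t_0,t_1]$.

It remains to prove Proposition 3.1.

**Step 2. Restriction to a Minimal Face.** Choose a minimal face $F$ such that $w$ is $F$-admissible near $0$. By (10), the minimum of $\langle\sigma(t),\cdot\rangle$ over $F$ equals $S(\sigma(t))$ for all small $t$.

Fix $v_0\in F$ and append $t$ to $z$. Replace $w$ by $w-tv_0$, $U$ by $F-v_0$, and $\sigma$ by its orthogonal projection onto $V=V(F)$. Regard $X$ and $h$ as functions of the new variable $w\in V$. Relations (10) are preserved. Now

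$$U=\{v\in V:\langle a_i,v\rangle\ge b_i\ \text{for all } i\}$$

has interior in $V$, and $w$ is not admissible near $0$ for any proper face. The finitely many vectors $a_i$ span $V$. We may assume $V\ne\{0\}$.

**Proposition 3.2.** If $\sigma(t)/t^j\to b$ as $t\to0$, for some $j\ge0$, then $b=0$.

**Proof.** The polyhedron has finitely many normal cones, all closed. Hence $F(\sigma(t))\subset F(b)$ for small $t>0$. By (10), $v(t)\in F(\sigma(t))$ a.e., and $\omega(t)$ lies in the recession cone of $F(\sigma(t))$ for $|dw_s|$-a.e. $t$. Thus $w$ is $F(b)$-admissible near $0$. So $F(b)=U$, and $b=0$. □

The cases $j=0$ and $j=1$ give $\sigma(0)=0$ and $h_w(z_0,0)=0$. The nondegeneracy hypothesis therefore applies to the chosen face and all its faces. Call $V(F')$ a *face space* when $F'$ is a face of the new $U$. We have shown that $R$ is nondegenerate on every face space, including $V$.

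Every face of a tangent cone to $U$ spans a face space. So does every face of the recession cone $K$. Indeed, each face of $K^*$ is a finite union of inner normal cones of $U$, so it has the same span as one of them; now take orthogonal complements.

**Step 3. Two Balance Laws.** Let $w^0(z)$ be the analytic solution of $h_w(z,w^0(z))=0$ with $w^0(z_0)=0$. Define the analytic singular arc by

$$\dot{\bar z}=X(\bar z,w^0(\bar z)),\qquad \bar z(0)=z_0,\qquad \bar w=w^0(\bar z).$$

We do not yet know that $\bar w$ is admissible. Our goal is to show that $\eta=w-\bar w$ vanishes near $0$. Put

$$\iota(t)=\int_0^t|\eta|,\qquad \beta=|\eta|+\iota/t,\qquad \varepsilon(t)=t+\sup_{[0,t]}|\eta|.$$

Then $\varepsilon(t)\to0$. For every nonincreasing weight $\chi\ge0$, Hardy's inequality on the intervals $(0,T)$ gives

$$\int\beta^2\chi\le9\int|\eta|^2\chi.\tag{11}$$

Write $\pi=h_w(z,w)$ and $S=S(\sigma(t))$, and define

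$$Q=h(z,w)-h(z,w^0(z)),\qquad A=\langle\sigma,\dot{\bar w}\rangle-S,\qquad B=A-Q,\qquad D=\langle\sigma,\eta\rangle.$$

**Proposition 3.3.** We have

$$\dot\sigma=-R\eta+O(\varepsilon\beta),\qquad |\sigma|\le C\iota,\qquad Q=O(\beta^2).\tag{12}$$

The functions $B$ and $D$ are Lipschitz, vanish at $0$, and satisfy

$$\dot B=\langle\sigma,\ddot{\bar w}\rangle+O(\beta^2),\qquad \dot D=-3A+2B+O(\varepsilon\beta^2).\tag{13}$$

**Proof.** Gronwall's inequality gives $z-\bar z=O(\iota)$. Hence $\zeta:=w-w^0(z)=\eta+O(\iota)$. Taylor's formula at $(z,w^0(z))$ gives

$$\pi=R\zeta+O(t|\zeta|+|\zeta|^2),\qquad Q=O(|\zeta|^2),\qquad \langle\pi,\zeta\rangle=2Q+O(|\zeta|^3).$$

This proves (12), and also $\langle\pi,\eta\rangle=2Q+O(\varepsilon\beta^2)$. By (10), $dD=-(\langle\pi,\eta\rangle+A)\,dt$. The formula for $\dot D$ follows, since $Q=A-B$.

For a.e. $t$, the nonnegative function $\tau\mapsto\langle\sigma(\tau),v(t)\rangle-S(\sigma(\tau))$ vanishes at $t$. Thus $\langle\pi,v\rangle=-\dot S$ a.e. For $|dw_s|$-a.e. $t$, the nonnegative function $\tau\mapsto\langle\sigma(\tau),\omega(t)\rangle$ vanishes at $t$. It is differentiable there unless $t$ is an atom. Thus $\langle\pi,\omega\rangle=0$ a.e. for the singular continuous part of $dw$.

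By hypothesis, $h(z,w)$ has no jumps. The chain rule for functions of bounded variation now shows that $Q$ is Lipschitz, with

$$\dot Q=-\dot S+\big(h_z(z,w)-h_z(z,w^0(z))\big)\dot z.$$

At $(z,w^0(z))$ we have $h_{wz}=-h_{ww}w^0_z$. So the last term equals

$$-\langle\pi,w^0_z\dot z\rangle+O(|\zeta|^2)=-\langle\pi,\dot{\bar w}\rangle+O(\beta^2).$$

Subtracting $\dot Q$ from $\dot A$ gives the formula for $\dot B$. □

By linear programming duality, there are measurable functions $\mu_i$ with

$$\sigma=\sum\mu_ia_i,\qquad S=\sum\mu_ib_i,\qquad 0\le\mu_i\le C|\sigma|.$$

For instance, take the first optimal basic dual solution in a fixed enumeration. Define

$$\phi_i=\langle a_i,w\rangle-b_it,\qquad s_i=\langle a_i,\bar w\rangle-b_it,\qquad e_i=\phi_i-s_i=\langle a_i,\eta\rangle.$$

Each $\phi_i$ is nonnegative and nondecreasing. Each $s_i$ is analytic, and we let $j_i\in\{1,2,\dots,\infty\}$ be its order of vanishing at $0$. In this notation,

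$$D=\sum\mu_ie_i,\qquad A=\sum\mu_i\dot s_i,\qquad \langle\sigma,\ddot{\bar w}\rangle=\sum\mu_i\ddot s_i.\tag{14}$$

The quantity described in the Introduction is

$$\Gamma=\sum\mu_i\phi_i=t\big(\langle\sigma,w/t\rangle-S\big)\ge0.$$

**Step 4. A Weighted Estimate.** We shall prove by induction on $m\ge1$ the property

$$(P_m)\qquad \int_0^T|\eta|^2\,dt=o(T^{2m-1}),\qquad \Gamma\,t^{-2m+1/2}\text{ is integrable near }0.$$

Property $(P_1)$ holds because $\eta\to0$ and $\Gamma=O(t)$. Let $(P_\infty)$ mean that all $(P_m)$ hold. In this step we assume $(P_m)$ for some $m\le\infty$, with the convention $t^\infty=0$.

Split the constraints into

$$I=\{i:j_i<m\},\qquad J=\{i:j_i\ge m\},$$

and let $j_*=\max(\{1\}\cup\{j_i:i\in I\})$.

For $i\in I$, write $s_i\sim\gamma_it^{j_i}$. By $(P_m)$, the nonnegative nondecreasing functions $\tau\mapsto\phi_i(T\tau)/T^{j_i}$ converge in $L_2(0,2)$ to $\gamma_i\tau^{j_i}$ as $T\to0$. Hence they converge at $\tau=1$, and

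$$\gamma_i>0,\qquad e_i=o(t^{j_i}),\qquad i\in I.\tag{15}$$

Let $1\le j<m$, and let $\bar w_j$ be the Taylor polynomial of $\bar w$ of degree $j$. By (15), $\bar w_j(t)/t\in U$ for small $t>0$, and the constraints active at this point are those with $j_i>j$. Therefore

$$V_j=\{d:\langle a_i,d\rangle=0\text{ whenever }j_i>j\}$$

is a face space. Also, the cone $\mathcal C=\{d:\langle a_i,d\rangle\ge0,\ i\in J\}$ is a tangent cone to $U$ if $m\ge2$. It equals $K$ if $m=1$. In both cases its faces span face spaces.

Let $V_*$ be the largest subspace in $\mathcal C$, and let $M$ be its $R$-orthogonal complement. Then $V=V_*\oplus M$. We denote the component of $\eta$ in $M$ by $\eta_M$. It is a linear function of $(e_i)_{i\in J}$.

Put

$$N=\sum_{J}\phi_i,\qquad \Gamma_J=\sum_J\mu_i\phi_i,\qquad \ell=\sum_I\mu_it^{j_i-1},\qquad \rho(T)=\sup_{0<t\le T}\sum_I t^{1-j_i}(|e_i|+N).$$

The function $N$ is nondecreasing and $N\le C(|\eta|+t^m)$. Hence

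$$N(T)^2\le\frac CT\int_0^{2T}|\eta|^2\,dt+CT^{2m}.\tag{16}$$

Together with (15), this gives $\rho(T)=o(T)$. Also, $\ell\le C\Gamma/t$.

If $m<\infty$, set $\alpha=2m-3/2$ and $\Theta(T)=T^{7/2}$. If $m=\infty$, set $\alpha=3j_*+1$ and $\Theta=0$. In both cases $\alpha-1\ge j_i$ for $i\in I$. Define

$$\chi(t)=t^{-\alpha}(T-t),\qquad Z(T)=\int_0^T(|\eta|^2+\ell)\chi\,dt.$$

By $(P_m)$, the function $Z$ is finite. It is convex, with $Z'(T)=\int_0^T(|\eta|^2+\ell)t^{-\alpha}dt$. Integrals without limits below are over $(0,T)$.

We have $\int t^{2m}\chi\le C\Theta$. Since $|\chi'|=\alpha\chi/t+t^{-\alpha}$, we also have

$$\int\rho(t)(|\eta|^2+\ell)|\chi'|\le o(1)Z(T)+\rho(T)Z'(T).\tag{17}$$

The first estimate controls the components indexed by $I$, which may oscillate rapidly.

**Proposition 3.4.** For small $T$,

$$Z\le C\int\Big(\ell+\sum_Je_i^2\Big)\chi+C\rho Z'.\tag{18}$$

**Proof.** Fix $i\in I$, and write $j=j_i$ and $e=e_i$. By nondegeneracy, there is $d\in V_j$ with $Rd-a_i\perp V_j$. Thus $Rd-a_i$ is a linear combination of the $a_{i'}$ with $j_{i'}>j$. By (12), the function $q=-\langle\sigma,d\rangle$ satisfies

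$$|\dot q-e|\le C\Big(\varepsilon\beta+\sum_{j_{i'}>j}|e_{i'}|\Big),\qquad |q|\le C\sum_{j_{i'}\le j}\mu_{i'}\le Ct^{1-j}\ell.$$

Choose $C_1$ so that $\dot e\ge-\dot s_i\ge-C_1t^{j-1}$ a.e. Put $\theta=1/(12C_1)$ and

$$\Psi=e\,\big(q+\theta t^{1-j}e^2\big)_+.$$

This expression is locally Lipschitz in $(t,e)$ for $t>0$, and it is nondecreasing in $e$. Hence the singular part of $d\Psi$ is nonnegative.

Almost everywhere on the set where $q+\theta t^{1-j}e^2>0$,

$$\dot\Psi=e\dot q+(q+3\theta t^{1-j}e^2)\dot e-(j-1)\theta t^{-j}e^3.$$

The coefficient of $\dot e$ is positive, and the last term is $o(1)e^2$ by (15). Therefore

$$\dot\Psi\ge\tfrac14e^2-(\dot q-e)^2-C\ell.$$

On the complementary set, $\dot\Psi=0$ a.e. and $e^2\le t^{j-1}|q|/\theta\le C\ell$. The same inequality thus holds there.

Multiply it by $\chi$ and integrate by parts. We have $|\Psi|\le C\rho(t)(\ell+|\eta|^2)$, so $\int|\Psi||\chi'|<\infty$, and the boundary term at $0$ vanishes along a sequence. By (11) and (17),

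$$\int e_i^2\chi\le C\int\Big(\ell+\sum_{j_{i'}>j_i}e_{i'}^2\Big)\chi+o(1)Z+C\rho Z'.$$

Apply these inequalities in decreasing order of $j_i$. Then use $|\eta|^2\le C\sum e_i^2$ and absorb the term $o(1)Z$. □

**Proposition 3.5.** For small $T$,

$$Z(T)\le C\rho(T)Z'(T)+C\Theta(T).\tag{19}$$

**Proof.** Call a quantity *negligible* if, for every $\delta>0$ and all sufficiently small $T$, its modulus is at most $\delta Z+C_\delta(\rho Z'+\Theta)$. For $i\in J$ we have $|e_i|\le N+Ct^m$. By (18), it therefore suffices to show that $\int\ell\chi$ and $\int N^2\chi$ are negligible.

*(a) Consequence of the balance laws.* Put $\hat\chi(t)=\int_t^T\chi$. Then $\hat\chi\le T\chi$, and $\hat\chi\le t\chi/(\alpha-1)$ if $m\ge2$.

Multiply the second equation in (13) by $\chi$ and integrate by parts. There is no boundary contribution, because $|D|\le Ct\beta^2$ makes $D\chi'$ integrable. Using $\int B\chi=\int\dot B\hat\chi$ and (14), we obtain

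$$\sum_i\int\mu_i\big(e_i|\chi'|+3\dot s_i\chi-2\ddot s_i\hat\chi\big)=o(1)Z.\tag{20}$$

The bounds that follow also show that all these integrals converge absolutely.

For $i\in I$, the term $\int\mu_i|e_i||\chi'|$ is negligible by (17). Moreover, (15) and $\alpha-1\ge j_i$ give

$$c\,t^{j_i-1}\chi\le3\dot s_i\chi-2|\ddot s_i|\hat\chi\le Ct^{j_i-1}\chi.$$

For $i\in J$, write $e_i=\phi_i-s_i$. The terms containing $s_i$ or its derivatives vanish if $m=\infty$. Otherwise, by (12) and Tonelli's theorem, they are bounded by

$$C\int\iota\,t^m|\chi'|+C\int\iota\,t^{m-1}\chi=C\int(\iota t^m)'\chi+C\int\iota\,t^{m-1}\chi\le C\int\beta t^m\chi.$$

This is negligible by (11) and Young's inequality. Hence (20) shows that

$$\int\ell\chi+\int\Gamma_J|\chi'|\quad\text{is negligible.}\tag{21}$$

*(b) Choice of a test vector.* We claim that there is $c_0>0$ with the following property. Whenever $N(t)>t^m/c_0$, some unit vector $d\in M$ satisfies

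$$\langle R\eta(t),d\rangle\ge c_0N(t),\qquad \phi_i(t)\ge c_0N(t)\ \text{ for all } i\in J\text{ with }\langle a_i,d\rangle\ne0.\tag{22}$$

Otherwise, take counterexamples with $c_0\to0$. Along a subsequence, $\eta_M/N$ converges to a nonzero $\xi\in\mathcal C\cap M$, and $\phi_i/N\to\langle a_i,\xi\rangle$ for $i\in J$. The span of the smallest face of $\mathcal C$ containing $\xi$ is a face space. It therefore contains a vector $d$ with $\langle R\xi,d\rangle>0$.

That space also contains $V_*$, so we may take $d$ to be a unit vector in $M$. Then $\langle R\eta,d\rangle=\langle R\eta_M,d\rangle$. For $i\in J$, moreover, $\langle a_i,d\rangle\ne0$ implies $\langle a_i,\xi\rangle>0$. Thus (22) holds far along the subsequence, a contradiction.

*(c) Estimate of $N$.* Set $\tau_\nu=2^{\nu-1}T$ for $\nu\le0$ and $\tau_\nu=T-2^{-\nu-1}T$ for $\nu\ge0$. Write

$$\Delta_\nu=[\tau_\nu,\tau_{\nu+1}],\qquad N_\nu=N(\tau_\nu),\qquad Y_\nu=|\Delta_\nu|\,\chi(\tau_\nu)N_\nu^2.$$

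On $\Delta_\nu$, both $\chi$ and $|\Delta_\nu||\chi'|$ are comparable to $\chi(\tau_\nu)$. The weights $|\Delta_\nu|\chi(\tau_\nu)$ are comparable for neighboring indices. Since $N$ is monotone, $\int N^2\chi$ is comparable to $\sum Y_\nu$, and both are finite.

Fix $c_1>0$ so small that the indices with $N_\nu\le c_1N_{\nu+1}$ contribute at most half of $\sum Y_\nu$. The indices with $N_\nu\le\tau_{\nu+1}^m/c_0$ contribute at most $C\Theta$.

For any remaining index, the variation of $\eta_M$ on $\Delta_\nu$ is at most

$$C(N_{\nu+1}+\tau_{\nu+1}^m)\le CN_\nu.$$

Hence there is a subinterval $\Delta'$, of length at least $c|\Delta_\nu|$, on which $R\eta_M$ oscillates by at most $c_0N_\nu/2$. Choose $d$ by (22) at its left endpoint, and put $q=-\langle\sigma,d\rangle$. Since the $\phi_i$ are nondecreasing, on $\Delta'$ we have

$$\dot q\ge c_0N_\nu/2-C\varepsilon\beta,\qquad N_\nu|q|\le C\big(\Gamma_J+\rho(t)\ell\big).$$

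Test the first inequality with the tent function of height one supported on $\Delta'$. Multiplying the result by $N_\nu\chi(\tau_\nu)$ and using the second inequality gives

$$Y_\nu\le C\int_{\Delta_\nu}\Big(\varepsilon\beta N\chi+\big(\Gamma_J+\rho(t)\ell\big)|\chi'\big|\Big)dt.$$

The sum of the right sides is negligible by (11), (17), (21), and $N\le C(\beta+t^m)$. Hence so is $\int N^2\chi$. □

**Step 5. The Monotonicity Formula.**

**Proposition 3.6.** For finite $m$, property $(P_m)$ implies $(P_{m+1})$.

**Proof.** *(a) Growth bounds.* Since $\rho=o(T)$, inequality (19) gives $Z\le TZ'/4+CT^{7/2}$. Equivalently, $(Z/T^4)'\ge-CT^{-3/2}$. Integrating from $T$ to a fixed small time, and then using convexity, we find

$$Z=O(T^{7/2}),\qquad Z'=O(T^{5/2}).$$

By (11), (12), and (16), it follows that

$$\int_0^T(\beta^2+\ell)\,dt=O(T^{2m+1}),\qquad \sigma=O(t^{m+1}),\qquad N+|\eta_M|=O(t^m).\tag{23}$$

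For $m=1$ we have $M=V$. Thus, from the first stage of the induction onward, $\eta=O(t)$ and $\varepsilon=O(t)$.

*(b) Monotonicity.* Define

$$W(t)=-t^{-2m-1}\big(D+tB/m\big).$$

When we differentiate and use (13), the terms containing $B$ itself cancel. By (14),

$$t^{2m+2}\dot W=\sum_i\mu_i\Big((2m+1)e_i+3t\dot s_i-\frac{t^2}{m}\ddot s_i\Big)+O(t^2\beta^2).$$

For $i\in J$, write $s_i=k_it^m+O(t^{m+1})$. Since $3m-(m-1)=2m+1$, the bracket equals $(2m+1)\phi_i+O(t^{m+1})$, whatever the sign of $k_i$.

For $i\in I$, by (15) the bracket equals

$$\big(3j_i-j_i(j_i-1)/m+o(1)\big)\phi_i\ge\phi_i.$$

Consequently,

$$\dot W\ge t^{-2m-2}\Gamma-C\big(1+t^{-2m}\beta^2\big).\tag{24}$$

The last term is integrable near $0$ by (23). Also,

$$|W|\le Ct^{-2m}(\beta^2+\ell+t^{2m}),$$

so (23) shows that $W$ is bounded along some sequence tending to $0$. Integration of (24) now yields

$$\Gamma\,t^{-2m-2}\ \text{ is integrable near }0.\tag{25}$$

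This proves the second assertion of $(P_{m+1})$. It also shows that $\Gamma(T\tau)/T^{2m+1}\to0$ in $L_1(1,2)$ as $T\to0$.

*(c) Limiting profiles.* Put $\xi(t)=\eta_M(t)/t^m$, which is bounded, and

$$P=\{\xi\in V:\langle a_i,\xi\rangle+k_i\ge0,\ i\in J\}.$$

This polyhedron is a translate of $U$ if $m=1$, and of $\mathcal C$ if $m\ge2$. For $\xi\in P$, let $V_\xi$ be the direction space of the smallest face of $P$ containing $\xi$. It is a face space containing $V_*$. The set

$$\mathcal E=\{\xi\in P\cap M:R\xi\perp V_\xi\}$$

is finite, because nondegeneracy allows at most one of its points in the relative interior of each face.

Take any sequence $T\to0$. By Helly's theorem, along a subsequence the functions $\phi_i(T\tau)/T^m$, $i\in J$, converge pointwise on $[1,2]$. Then $\xi(T\tau)\to\hat\xi(\tau)\in P\cap M$, and $\hat\xi$ has at most countably many discontinuities.

Fix a continuity point $\tau_0\in(1,2)$ and a vector $d\in V_{\hat\xi(\tau_0)}\cap M$. If $\langle a_i,d\rangle\ne0$, then either $i\in I$ or the constraint $i$ is inactive at $\hat\xi(\tau_0)$. In both cases $\phi_i(T\tau)\ge cT^m$ for $\tau\in[\tau_0,2]$, far along the subsequence. Therefore

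$$T^{-m-1}|\langle\sigma(T\tau),d\rangle|\le CT^{-2m-1}\Gamma(T\tau)\to0\quad\text{in }L_1(\tau_0,2).$$

By (12) and (23), the $\tau$-derivative of $T^{-m-1}\langle\sigma(T\tau),d\rangle$ converges in $L_1$ to $-\tau^m\langle R\hat\xi(\tau),d\rangle$. This limit must vanish a.e. on $(\tau_0,2)$. By continuity, $\hat\xi(\tau_0)\in\mathcal E$.

Since the original sequence was arbitrary, we have proved

$$\int_1^2\operatorname{dist}(\xi(T\tau),\mathcal E)\,d\tau\to0.$$

*(d) The profile is zero.* We can thus choose $t_\nu\downarrow0$ and $\xi_\nu\in\mathcal E$ such that $t_{\nu+1}/t_\nu\to1$ and $\xi(t_\nu)-\xi_\nu\to0$. Monotonicity of $\phi_i$ gives

$$\langle a_i,\xi_{\nu+1}\rangle\le\langle a_i,\xi_\nu\rangle+o(1),\qquad i\in J.$$

As $\mathcal E$ is finite, these sequences are eventually nonincreasing, and hence eventually constant. So $\xi_\nu=\xi_*$ for large $\nu$. Using monotonicity of $\phi_i$ between consecutive times, we get $\xi(t)\to\xi_*$.

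For $d\in M$, integration of (12) now gives

$$t^{-m-1}\langle\sigma(t),d\rangle\to-\langle R\xi_*,d\rangle/(m+1).\tag{26}$$

For $d\in V_*$, only the indices in $I$ contribute to $\langle\sigma,d\rangle$. As in (c), the functions $T^{-m-1}\langle\sigma(T\tau),d\rangle$ tend to zero in $L_1(1,2)$. Their derivatives are bounded in $L_2(1,2)$, so the convergence is uniform. Since $\langle R\xi_*,d\rangle=0$, relation (26) holds for these $d$ as well.

Proposition 3.2 therefore gives $R\xi_*=0$, and so $\xi_*=0$. Thus $e_i=o(t^m)$ for $i\in J$.

By (25), $\int\ell\chi=o(T^{7/2})$. We also have $\rho Z'=o(T^{7/2})$. Inequality (18) yields $Z=o(T^{7/2})$, whence

$$\int_0^T|\eta|^2\,dt\le T^{\alpha-1}Z(2T)=o(T^{2m+1}).\qquad\square$$

**Step 6. Vanishing on an Interval.** We now have $(P_\infty)$, and we apply Step 4 with $m=\infty$. The function $Z'$ vanishes to infinite order at $0$, and

$$Z\le C\rho Z'.\tag{27}$$

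Each function $e_i+Ct$ is nondecreasing, and $e_i=O(t)$. Hence $|e_i|\ge|e_i(t)|/2$ on an interval of length $c|e_i(t)|$ with one endpoint at $t$. We may choose $c\le1$ so that this length is at most $t/2$. Since $\alpha\ge3j_*$, it follows that

$$\big(t^{-j_*}|e_i(t)|\big)^3\le CZ'\big(t+c|e_i(t)|\big).\tag{28}$$

Define

$$\kappa(T)=\sup_{0<t\le T}\ \max_i\big(t^{-j_*}|e_i(t)|\big)^{1/2}.$$

By (28), $\kappa$ vanishes to infinite order at $0$. Since $s_i\equiv0$ for $i\in J$, we also have $\rho\le C\kappa^2$.

Let $T$ be small, and suppose that $\kappa=\kappa(T)>0$. Integration of (27), together with convexity of $Z$, gives

$$Z'(T-2\kappa)\le\kappa^{-1}Z(T-\kappa)\le C\kappa^{-1}\exp(-c/\kappa).$$

Using (28) again, we obtain

$$\kappa(T-3\kappa)^6\le CZ'(T-2\kappa)\le(\kappa/2)^6.$$

Thus $\kappa\big(T-3\kappa(T)\big)\le\kappa(T)/2$ for all small $T$.

Iterate this inequality, starting from a small $T$ with $6\kappa(T)<T$. The total decrease of the argument is at most $6\kappa(T)$, while the values of $\kappa$ tend to zero. Hence all $e_i$ vanish on $[0,T-6\kappa(T)]$, and $w=\bar w$ there.

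Proposition 3.1 and Theorem 2.1 are proved. □

## 4. Examples

**Example 4.1.** Consider the problem

$$\min\int_{t_0}^{t_1}\Phi(t,x)\,dt+\Phi_1(x_1),\qquad dx=\mathsf Ax\,dt+G\,dw,$$

subject to (4). The matrices $\mathsf A,G$ are constant, the costs are analytic, $x_0$ is fixed, and $x_1$ is free.

After the integral is added as a state, every multiplier has $\lambda_0>0$, and $R=\lambda_0G^T\Phi_{xx}G$. Suppose that $G^T\Phi_{xx}G$ is everywhere nondegenerate on $V(F)$ for each face $F$ of $U$. Then every local minimizer has finite structure.

In particular, let $\Phi=\langle\mathsf Qx,x\rangle$ and let $G$ be injective. The hypothesis is the nonvanishing of finitely many polynomials in $\mathsf Q$, none of which vanishes at the identity. Thus, for all symmetric $\mathsf Q$ outside a proper algebraic set, no local minimizer has an accumulation of impulses or switchings. This holds for every $\mathsf A$, every initial state, and every horizon, without convexity of the cost.

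**Example 4.2.** Let $\mathcal H(t,q,P)$ be an analytic Hamiltonian with $\mathcal H_{PP}$ positive definite. Impose analytic constraints $\varphi_i(q)\ge0$, $i=1,\dots,k$, whose active gradients are linearly independent. Consider a motion satisfying

$$\dot q=\mathcal H_P,\qquad dP=-\mathcal H_q\,dt+\sum\nabla\varphi_i\,dw_i,$$

where each $dw_i$ is a finite nonnegative measure carried by $\{t:\varphi_i(q(t))=0\}$. Assume that impacts conserve $\mathcal H$.

Put

$$p=P-\varphi_q^Tw,\qquad z=(t,q,p),\qquad \sigma=\varphi(q),\qquad h=-\mathcal H(t,q,p+\varphi_q^Tw).$$

Then (10) holds with $U=R_+^k$. The matrix $R=-\varphi_q\mathcal H_{PP}\varphi_q^T$ is negative definite on the active indices. By Proposition 3.1 and time reversal, the motion has finitely many impacts and analytic arcs on each compact interval. No impact law beyond conservation of energy is required.

**Example 4.3.** Consider the scalar problem

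$$\min\ -\tfrac12\int_0^1(w-\gamma(t))^2\,dt,\qquad dw\ge0,$$

with $w(1)$ prescribed. For $\lambda_0=1$,

$$H=\tfrac12(w-\gamma)^2,\qquad \dot\sigma=w-\gamma,\qquad R=-1.$$

First let $\gamma(t)=t$ and $w(1)=1$. On each interval $(a,b)$ of a partition of $[0,1]$, set

$$w=(a+b)/2,\qquad \sigma=(t-a)(b-t)/2.$$

Conditions (6)–(8) hold, and (9) holds when all the intervals have equal length. Nondegenerate extremals in a fixed bounded set can therefore have arbitrarily many impulses. The partition by the points $2^{-\nu}$ gives infinitely many impulses, so (9) cannot be omitted.

Next choose $\vartheta\in C^\infty[0,1]$ that vanishes to infinite order at $0$ and whose positive zeros are exactly $2^{-\nu}$, $\nu\ge1$. Let it be affine with nonzero slope near each of these zeros. Define

$$\gamma(t)=-\int_0^t\ddot\vartheta\,\operatorname{sign}\vartheta\,d\tau,\qquad dw=\sum_\nu2|\dot\vartheta(2^{-\nu})|\,\delta_{2^{-\nu}},\qquad \sigma=|\vartheta|,$$

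and prescribe the resulting value of $w(1)$. Then $\gamma$ is smooth, $\dot\sigma=w-\gamma$, and $H=\dot\vartheta^2/2$ is continuous. We obtain a nondegenerate extremal with infinitely many impulses. As with the related examples for elastic impacts (Ref. 20), analyticity cannot be replaced by infinite differentiability.
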